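# When does the one-step composite quantile regression update improve an arbitrary pilot estimator?

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed composite quantile regression can be computed by updating a pilot estimator, with the Hessian replaced by the Gram matrix times an average of the residual density at $M$ quantiles. Existing theory for this update needs a consistent pilot. We ask what the update does to a pilot that is simply wrong. We consider a linear model with square-integrable covariates and independent errors whose density is positive, continuous and of bounded variation. At the population level there are three answers. First, with a continuum of quantile levels, the update strictly reduces the error of every wrong pilot under every design. For log-concave designs it does so by a universal factor. Second, with $M$ levels and errors of finite mean, the radius within which the update helps under all designs has exact order $M$. Third, maximizing the density average over a common shift of the quantiles makes this radius infinite for every $M$. The last result rests on a covariance inequality with sharp constant 2. In fixed dimension, $O(\log N)$ iterations of the resulting distributed algorithm attain the limit distribution of the full-sample estimator, from any bounded start and under any storage of the $N$ observations. For Lipschitz error densities, we also give a finite-sample bound for every full-rank design.

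**Keywords** Composite quantile regression · Covariance inequality · Distributed system · Global convergence · One-step estimator

## 1 Introduction

### 1.1 Background

In a master-and-worker system, records are often grouped by date or region, so no single worker holds a representative sample. Sums over all records are unaffected by this grouping. Jin et al. (2025) used such sums to compute the composite quantile regression (CQR) estimator of Zou and Yuan (2008). They fit a pilot estimator on a random subsample and correct it once. The correction resembles a Newton step, but the Hessian is replaced by a scalar multiple of the Gram matrix. The scalar is the sum of the estimated residual density over $M$ quantiles.

### 1.2 Related works

Earlier work falls into two groups. The first studies this type of update near the true parameter. It goes back to linearized rank estimators and one-step M-estimators (Kraft and van Eeden 1972; Bickel 1975; McKean and Hettmansperger 1978). For a single quantile level in a distributed system, Chen et al. (2020) iterate the update and Pan et al. (2022) apply it once. These results, like that of Jin et al. (2025), require an initial estimator that converges at a prescribed rate.

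The second group reaches distant starting values by controlling the step length in another way. The algorithm for rank regression in Hettmansperger and McKean (2011) falls back on a line search. Böhning and Lindsay (1988) use a global bound on the curvature. Li and Wang (2026) prove geometric convergence of a distributed smoothed quantile regression method in a region where the Hessian is bounded above and below. Shen et al. (2023) allow arbitrary starting values in sparse robust regression. Their result for the absolute loss assumes Gaussian covariates and uses a two-phase schedule whose first step is proportional to the unknown initial error. We know of no global guarantee, valid for all designs, for a step length read from the residual density.

### 1.3 Motivations and contributions

A pilot may come from one unrepresentative worker or from an old fit. The scalar approximation to the Hessian then has no local justification, and the update could make matters worse. Whether it does turns out to depend on the use of many quantile levels, a feature of CQR that was introduced for statistical efficiency.

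Under conditions (A1) and (A2) below, our contributions are as follows.

1. **A continuum of levels is always safe.** The population update strictly reduces the error of every wrong pilot, in any dimension and under any design (Theorem 1).
2. **The safe radius is linear in $M$.** With $M$ levels, the population update helps under all designs up to a distance of order $M$. For errors with finite mean, some design amplifies an error of that order by any prescribed factor (Proposition 1 and Theorem 2).
3. **A simple safeguard works for every $M$.** It covers ordinary median regression, and in that case its step cannot be lengthened by any fixed factor (Theorem 3).
4. **A consistent pilot is unnecessary.** In fixed dimension, the safeguarded iteration attains the full-sample limit distribution under any storage (Theorem 4). For Lipschitz error densities, a finite-sample bound holds for every full-rank design (Theorem 5).

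Section 2 formulates the problem. Section 3 presents the safeguard and the main results, Sect. 4 gives two examples, and Sect. 5 concludes. Proofs are in the Appendix.

## 2 Problem statement

### 2.1 Standard composite quantile regression

Let $(X_i,Y_i)$, $i=1,\dots,N$, be independent copies of $(X,Y)$, where

$$Y=X^{\mathrm T}\beta+\varepsilon,\qquad X\in\mathbb R^p,$$

and $\varepsilon$ is independent of $X$. We use the following conditions.

**(A1)** $X$ has finite second moments, mean $\mu$ and a positive definite covariance matrix $\Sigma$.

**(A2)** $\varepsilon$ has distribution function $F$ and a continuous, strictly positive density $f$ of finite total variation $B$.

Condition (A2) implies that $f$ is bounded and uniformly continuous. It covers the normal, Student, Cauchy and finite normal mixture laws. We measure error by $\|v\|=(v^{\mathrm T}\Sigma v)^{1/2}$.

CQR minimizes the sum of the check losses at the levels $\tau_m=m/(M+1)$, $m=1,\dots,M$, with a common slope and a separate intercept for each level. Let $\nu_M$ put mass $1/(M+1)$ at each $\tau_m$, and let $\nu_\infty$ be Lebesgue measure on $(0,1)$. The limit distribution of the full-sample estimator, centered at $\beta$ and scaled by $\sqrt N$, is

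$$\mathcal N\left(0,\ \frac{\iint\{\min(u,v)-uv\}\,\nu_M(du)\,\nu_M(dv)}{\left\{\int f(F^{-1}(u))\,\nu_M(du)\right\}^2}\,\Sigma^{-1}\right);\tag{1}$$

see Zou and Yuan (2008). For $M=\infty$, (1) is the limit distribution of the Wilcoxon rank estimator.

### 2.2 The one-step update from a fixed pilot

Fix a pilot value $\theta$. Let $F_\theta$, $f_\theta$ and $Q_\theta$ be the distribution function, density and quantile function of the residual $R=Y-X^{\mathrm T}\theta$. For $1\le M\le\infty$, define

$$S_M(\theta)=\int \operatorname{Cov}\big(X,\ I\{R>Q_\theta(u)\}\big)\,\nu_M(du),\qquad J_M(\theta)=\int f_\theta(Q_\theta(u))\,\nu_M(du),$$

and

$$T_M(\theta)=\theta+\frac{\Sigma^{-1}S_M(\theta)}{J_M(\theta)}.\tag{2}$$

This is the population form of Eq. (7) of Jin et al. (2025), with the intercepts equal to the residual quantiles. We center the covariates and correct the sign of the score in their display.

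**Proposition 1** *Suppose that (A2) holds.*

*(P1.1) If $X$ is Gaussian and satisfies (A1), then $T_M(\theta)=\beta$ for all $\theta$ and $M$.*

*(P1.2) Suppose that $E|\varepsilon|<\infty$, and let $\kappa>0$. There is a constant $c$, depending only on $f$ and $\kappa$, with the following property. For every finite $M$, there are a bounded scalar covariate and a pilot $\theta$ such that*

$$\|\theta-\beta\|\le cM,\qquad \|T_M(\theta)-\beta\|>\kappa\|\theta-\beta\|.$$

Part (P1.1) is a direct consequence of Stein's lemma (Stein 1981); compare Brillinger (1982). It shows that experiments with Gaussian covariates, such as those of Jin et al. (2025), cannot reveal the population overshoot in (P1.2). That overshoot does not contradict their theorem, which concerns consistent pilots.

Define the *safe radius* $r_M$ as the supremum of all $r\ge0$ such that

$$0<\|\theta-\beta\|\le r\quad\Longrightarrow\quad\|T_M(\theta)-\beta\|<\|\theta-\beta\|$$

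in every dimension and under every design satisfying (A1). It depends only on $M$ and $f$.

## 3 Safeguarded one-step composite quantile regression

### 3.1 Safeguarded estimator

The update overshoots when the quantiles fall in troughs of the residual density. We therefore slide all of them by a common amount and keep the largest density average:

$$J_M^*(\theta)=\sup_{t\in\mathbb R}\int f_\theta\big(Q_\theta(u)+t\big)\,\nu_M(du),\qquad T_M^*(\theta)=\theta+\frac{\Sigma^{-1}S_M(\theta)}{J^*_M(\theta)}.\tag{3}$$

The score is unchanged. For $M=1$, the safeguard replaces the residual density at the median by the residual density at the mode. For $M=\infty$, the Cauchy–Schwarz inequality gives

$$\int f_\theta(x+t)f_\theta(x)\,dx\le\int f_\theta^2=J_\infty(\theta),\tag{4}$$

so $T^*_\infty=T_\infty$.

In Algorithm 1, the observations are split among $K$ workers, and worker $k$ holds $n_k$ of them. The split may depend on both covariates and responses.

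**Algorithm 1** Safeguarded composite quantile regression

- **Step 1: Initialization.** The workers send their sample sizes and their sums of $X_i$ and $X_iX_i^{\mathrm T}$. The master computes the mean $\bar X$ and the covariance matrix $\hat\Sigma$, with divisor $N$, and broadcasts $\bar X$. It chooses a start $\theta_0$ and a positive integer $L$.
- **Step 2: Updating.** For $j=0,1,\dots$, with $\theta=\theta_j$:
  1. The master broadcasts $\theta$. Each worker returns the sample quantiles of its residuals $R_i=Y_i-X_i^{\mathrm T}\theta$ at the levels $1/L,\dots,L/L$.
  2. The master gives mass $n_k/(NL)$ to each value from worker $k$. Let $\tilde F_\theta$ and $\tilde Q_\theta$ be the distribution and quantile functions of this law. Let $\tilde f_\theta$ be its convolution with a Gaussian kernel of bandwidth $L^{-1/2}$.
  3. The master broadcasts $\tilde Q_\theta$ on the support of $\nu_M$. The workers return their parts of
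  $$\hat S(\theta)=\frac1N\sum_{i=1}^N(X_i-\bar X)\int I\{R_i>\tilde Q_\theta(u)\}\,\nu_M(du).$$
  4. The master sets $\theta_{j+1}=\theta+\hat\Sigma^{-1}\hat S(\theta)/\hat D(\theta)$, where
  $$\hat D(\theta)=\sup_t\int\tilde f_\theta\big(\tilde Q_\theta(u)+t\big)\,\nu_M(du).$$

The *plain version* of the algorithm takes $t=0$ in the definition of $\hat D$.

**Remark 1** (R1.1) Each worker uploads $L+p$ numbers per iteration. Merging local quantiles is a standard device (Agarwal et al. 2013), and the safeguard requires no further communication.

(R1.2) Up to scale, Lebesgue measure is the only finite measure $\nu$ on $(0,1)$ for which $t=0$ attains the supremum in (3) for every density. To see this, take a density $g$ with quantile function $Q$ such that $g(Q(u))^2=u^2(1-u)^2+s\chi(u)$, where $\chi$ is smooth with compact support in $(0,1)$ and $s$ is small. Since $2g'(Q(u))$ is the derivative of $g(Q(u))^2$, stationarity at $t=0$ for all small $s$ forces $\int\chi'\,d\nu=0$. Hence $\nu$ is uniform. This singles out the equal spacing and equal weights of CQR.

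### 3.2 Theoretical results

The first three theorems concern the population maps.

**Theorem 1** *Suppose that (A1) and (A2) hold. For every $\theta\ne\beta$,*

$$\|T_\infty(\theta)-\beta\|^2\le\|\theta-\beta\|^2-\frac{(\beta-\theta)^{\mathrm T}S_\infty(\theta)}{8J_\infty(\theta)}<\|\theta-\beta\|^2 .$$

*Thus $r_\infty=\infty$, and the iterates of $T_\infty$ converge to $\beta$ from every start. If $X$ also has a log-concave density, then*

$$\|T_\infty(\theta)-\beta\|^2\le\tfrac{47}{48}\,\|\theta-\beta\|^2.$$

The factor $47/48$ is not optimized. Its point is that it does not depend on the dimension, the error law or the distance from $\beta$. The map $T_\infty$ is the population form of the classical iteration for Wilcoxon regression, so at this level that iteration converges without a line search.

**Theorem 2** *Suppose that (A2) holds. There are constants $c_1>0$ and $M_0$, depending only on $f$, such that $r_M\ge c_1M$ for all $M\ge M_0$. If also $E|\varepsilon|<\infty$, then $r_M\le c_2M$ for all finite $M$, where $c_2$ depends only on $f$.*

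The variance in (1) levels off as $M$ grows, whereas the safe radius keeps growing. Our constants are crude and give no useful bound at the customary value $M=19$. The safeguard covers all values of $M$.

**Theorem 3** *Suppose that (A1) and (A2) hold, and let $1\le M\le\infty$. For every $\theta\neq\beta$,*

$$\|T_M^*(\theta)-\beta\|<\|\theta-\beta\|,$$

*and the iterates of $T_M^*$ converge to $\beta$ from every start. For each $\kappa>1$, the lengthened update $\theta+\kappa\{T_1^*(\theta)-\theta\}$ increases the error for some pilot and some design with normal errors.*

We now turn to Algorithm 1.

**Theorem 4** *Suppose that (A1) and (A2) hold, that $p$ and $M\le\infty$ are fixed, and that $L\to\infty$ with $L=o(N)$. Let the number of workers and the storage be arbitrary. Consider either of the following:*

*(a) the safeguarded algorithm with any $\theta_0=O_p(1)$, and put $\varrho=J_M(\beta)/J^*_M(\beta)$;*

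*(b) the plain algorithm with $P(\|\theta_0-\beta\|\le r)\to1$ for some fixed $r\in(0,r_M)$, and put $\varrho=1$.*

*Let $c>0$ satisfy $(1-\varrho)^c<e^{-1/2}$. If $j_N\ge c\log N$, then $\sqrt N(\theta_{j_N}-\beta)$ converges in distribution to (1).*

**Remark 2** In case (a), one may start at $\theta_0=0$. The price of a poor start is more rounds of communication: with a sufficiently accurate pilot, Jin et al. (2025) need only three.

The last result places no distributional assumption on the covariates and allows any $p<N$.

**Theorem 5** *Let $X_1,\dots,X_N$ be fixed with $\hat\Sigma$ nonsingular, and let $\|\cdot\|$ be the norm defined by $\hat\Sigma$. Suppose that (A2) holds and that $f$ has Lipschitz constant $\ell$. There is a random variable $\xi\ge0$ with*

$$E\xi\le4\sqrt{\frac{2(p+1)\log(5N+5)}N}$$

*such that, simultaneously for all $\theta$, $M$, $L$ and all storages, one safeguarded update $\theta^+$ of $\theta$ satisfies*

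$$\|\theta^+-\beta\|\le\Big(1+\frac{2\zeta}{\hat D(\theta)}\Big)\|\theta-\beta\|+\frac{\xi}{\hat D(\theta)},\qquad \zeta=\frac{1+\ell}{\sqrt L}+\xi\sqrt L .$$

## 4 Two examples

The values below are evaluations of the population maps, not simulations. In both examples, $p=1$ and the errors are standard normal.

*Example 1.* Let $X=\pm1$ with equal probabilities, $M=1$ and $\theta=\beta-2$. The residual median lies in a trough. With $\Phi$ and $\phi$ the standard normal distribution function and density, the plain step has length $\{\Phi(2)-1/2\}/\phi(2)\approx8.84$.

*Example 2.* Let $X$ be uniform on $\{1,\dots,20\}$, $M=19$ and $\theta=\beta-6$. All nineteen residual quantiles lie in troughs.

**Table 1** Error after one update divided by the error before it

| | Plain, $T_M$ | Safeguarded, $T_M^*$ | Continuum, $T_\infty$ |
|---|---|---|---|
| Example 1 | 3.42 | 0.20 | 0.13 |
| Example 2 | 18.8 | 0.56 | 0.41 |

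## 5 Conclusion

Although the one-step CQR update is derived from a local expansion, its population form has a global guarantee under (A1) and (A2). The guarantee holds automatically for a continuum of levels, within a radius of order $M$ for $M$ levels, and everywhere after the safeguard.

Several questions remain. Firstly, we do not know the best constant in inequality (A.6) below, where we obtain $15/8$. Secondly, for finite $M$ we prove global convergence of the safeguarded update, but no rate that is uniform over starting values. Thirdly, the proofs use the independence of errors and covariates, and they do not cover heteroscedastic or sparse high-dimensional models.

## Appendix

### A.1 Two Lemmas

For a nondecreasing $G$, the bound $\operatorname{Var}G(W)\le(\sup G')\operatorname{Cov}(W,G(W))$ is elementary. It is a form of co-coercivity (Baillon and Haddad 1977). Lemma 1 replaces the largest derivative by the largest *average* derivative, which can be estimated from residuals, at the cost of a factor 2.

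**Lemma 1** *Let $EW^2<\infty$, and let $G$ be bounded, nondecreasing and continuously differentiable with bounded derivative. Put $D=\sup_tEG'(W+t)$. Then*

$$\operatorname{Var}G(W)\le2D\operatorname{Cov}(W,G(W)).$$

*The inequality is strict if $W$ is nondegenerate and $G'>0$ everywhere.*

*Proof.* Let $H$ be the distribution function of $W$, and put

$$c(x,y)=H(\min(x,y))-H(x)H(y)\ge0.$$

Hoeffding's covariance identity (Lehmann 1966) gives

$$\operatorname{Var}G(W)=\iint c(x,y)G'(x)G'(y)\,dx\,dy,\qquad \operatorname{Cov}(W,G(W))=\iint c(x,x-t)G'(x)\,dx\,dt .$$

Multiply the second formula by $D$, use $D\ge EG'(W+t)$ inside the integral, and substitute $y=W+t$. Adding the same bound with $x$ and $y$ interchanged yields

$$2D\operatorname{Cov}(W,G(W))\ge\iint\big\{Ec(x,W+x-y)+Ec(y,W+y-x)\big\}G'(x)G'(y)\,dx\,dy.\tag{A.1}$$

Let $W_1,W_2$ be independent copies of $W$. Fix $x<y$ such that $d=y-x$ is not an atom of $W_2-W_1$; this excludes only a null set of pairs. With $\mathcal E=\{W_2-W_1>d\}$,

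$$\begin{aligned}Ec(x,W-d)&=P(\mathcal E,\,W_1\le x)-H(x)P(\mathcal E),\\ Ec(y,W+d)&=P(\mathcal E,\,W_2>y)-\{1-H(y)\}P(\mathcal E).\end{aligned}$$

On $\mathcal E$, at least one of $W_1\le x$ and $W_2>y$ occurs. If both occur, then $\mathcal E$ occurs. Hence the two joint probabilities sum to $P(\mathcal E)+H(x)\{1-H(y)\}$, and the expression in braces in (A.1) equals

$$c(x,y)+\{H(y)-H(x)\}\,P(W_2-W_1>y-x).$$

The first term integrates to $\operatorname{Var}G(W)$, and the second is nonnegative. If $W$ is nondegenerate, the second term is positive whenever $x$ and $y$ are close to a support point of $W$ and on opposite sides of it. This gives strictness. ∎

**Lemma 2** *Let $\psi$ be bounded, odd and nondecreasing, and let $W_1,W_2,\dots$ be independent and identically distributed. Put*

$$V=E\{\psi(W_1-W_2)\psi(W_1-W_3)\},\qquad V_+=E\{\psi(W_1-W_2)\psi(W_1-W_2+W_3-W_4)\}.$$

*Then $V\le\frac{15}{16}V_+$.*

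*Proof.* For ordered points $w_1\le w_2\le\cdots$, write $a_{ij}=\psi(w_j-w_i)$. The average of the kernel of $V$ over the orderings of three points is

$$\tfrac13(a_{12}a_{13}-a_{12}a_{23}+a_{13}a_{23})=\tfrac13\{a_{13}^2-(a_{13}-a_{12})(a_{13}-a_{23})\}\le\tfrac13a_{13}^2.\tag{A.2}$$

*Four points.* Let $v$ and $v_+$ be the averages of the two kernels over the 24 orderings of $w_1\le\dots\le w_4$. Both are invariant under reflection, so we may assume $w_2-w_1\ge w_4-w_3$. Write $x=a_{12}$, $y=a_{23}$, $z=a_{34}$ and $A=a_{14}$. Summing the left side of (A.2) over the four triples gives

$$12v=A(x+z+a_{13}+a_{24})+y(a_{13}+a_{24}-x-z)+(x-z)(a_{13}-a_{24}).$$

Grouping the orderings by the three ways of splitting the points into two pairs gives

$$\begin{aligned}12v_+={}&\psi(w_3+w_4-w_1-w_2)\,(a_{13}+a_{24}+A+y)\\&+\psi(w_2+w_4-w_1-w_3)\,(x+z+A-y)\\&+\psi(w_2+w_3-w_1-w_4)\,(x-z+a_{13}-a_{24}).\end{aligned}$$

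The three values of $\psi$ are at least $A$, $x$ and $0$ respectively, and the factors multiplying them are nonnegative. Therefore

$$12(v_+-v)\ge(A-y)(A-z)+x(x+z)+y(2A-a_{13}-a_{24})-(x-z)(a_{13}-a_{24}).$$

Since $x\ge z$ and $a_{13}-a_{24}\le A-y$, we obtain

$$12(v_+-v)\ge(A-x)(A-y)+x^2.\tag{A.3}$$

By reflection, (A.3) holds for any four points if $x$ denotes $\max(a_{12},a_{34})$.

*Five points.* Now let $w_1\le\dots\le w_5$, $A=a_{15}$ and $d=a_{23}$. For the subset $\{1,2,3,5\}$, the right side of (A.3) is $(A-x)(A-d)+x^2$ for some $x$. For $\{2,3,4,5\}$, it is at least $d^2$. The sum of these two bounds is

$$A^2-A(x+d)+x^2+xd+d^2\ge A^2-A(x+d)+\tfrac34(x+d)^2\ge\tfrac23A^2 .$$

By reflection, the subsets $\{1,3,4,5\}$ and $\{1,2,3,4\}$ also contribute at least $\frac23A^2$. The remaining subset contributes a nonnegative amount.

Apply this to the order statistics of $W_1,\dots,W_5$ and take expectations. The result is $60(V_+-V)\ge\frac43EA^2$. By (A.2), $EA^2\ge3V$. Hence $V_+-V\ge V/15$. ∎

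### A.2 Preliminaries

Put $\delta=\beta-\theta$ and $W=X^{\mathrm T}\delta$, so that $R=W+\varepsilon$ and $\operatorname{Var}W=\|\delta\|^2$. Let $W'$ be an independent copy of $W$, and let $\Delta=W-W'$. Define

$$G_M(w)=\int\{1-F(Q_\theta(u)-w)\}\,\nu_M(du),\qquad C_M=\operatorname{Cov}(W,G_M(W)),\qquad V_M=\operatorname{Var}G_M(W).$$

The function $G_M$ is bounded, and its derivative is bounded, continuous and positive. Since $f_\theta(x)=Ef(x-W)$,

$$EG_M'(W)=J_M,\qquad \sup_tEG_M'(W+t)=J_M^*.$$

Independence gives $S_M=\operatorname{Cov}(X,G_M(W))$. Thus $\delta^{\mathrm T}S_M=C_M$. Also $S_M^{\mathrm T}\Sigma^{-1}S_M\le V_M$, because the left side is the variance of the linear projection of $G_M(W)$ on $X$. For any $D>0$ it follows that

$$\big\|\theta+\Sigma^{-1}S_M/D-\beta\big\|^2\le\|\delta\|^2-\frac{2DC_M-V_M}{D^2}.\tag{A.4}$$

The densities $f_\theta$ are positive, uniformly bounded and uniformly equicontinuous, and have total variation at most $B$. Both $F_\theta$ and $f_\theta$ are continuous in $\theta$ in the supremum norm. Hence $Q_\theta(u)$ is jointly continuous on $\mathbb R^p\times(0,1)$. By dominated convergence, $T_M$ and $T_M^*$ are continuous. Both maps fix $\beta$.

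Suppose that one of these maps, say $T$, strictly reduces the error at every $\theta\ne\beta$ in the closed ball $\mathcal B$ of radius $r$ about $\beta$. For each $\eta\in(0,r)$, compactness gives $\gamma>0$ such that

$$\|T(\theta)-\beta\|\le\max(\|\theta-\beta\|,\eta)-2\gamma,\qquad\theta\in\mathcal B.\tag{A.5}$$

Since $\eta$ is arbitrary, iterates started in $\mathcal B$ converge to $\beta$.

### A.3 Proof of Proposition 1

For Gaussian $X$, Stein's lemma gives $S_M=\Sigma\delta\,EG_M'(W)=J_M\Sigma\delta$. This proves (P1.1).

For (P1.2), let $s>0$ and put

$$e_s=\sum_{l\ge0}P(|\varepsilon|\ge s/4+ls)\le P(|\varepsilon|\ge s/4)+E|\varepsilon|/s .$$

Then $e_s\to0$ as $s\to\infty$. Take $s$ so large that $e_s\le1/6$. By averaging over $a\in[s/4,3s/4]$, we can choose $a$ in this interval with

$$\sum_{j\in\mathbb Z}f(a+js)\le2e_s/s .$$

The points $b_m=a+(m-1)s$, $m=1,\dots,M$, cut the line into intervals $I_0,\dots,I_M$. For $j=0,\dots,M$, the point $js$ lies in $I_j$, at distance at least $s/4$ from its endpoints.

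Let $\Pi$ be the matrix with entries $\Pi_{mj}=P(js+\varepsilon\in I_m)$. Its columns sum to one. Moreover, $1-\Pi_{mm}\le e_s$ and $\sum_{j\ne m}\Pi_{mj}\le e_s$. In the maximum row-sum norm, $\Pi$ is therefore within $1/3$ of the identity, and $\Pi^{-1}$ is within $1/2$ of it. Consequently, $\pi=\Pi^{-1}\mathbf 1/(M+1)$ satisfies

$$\tfrac12\le(M+1)\pi_j\le\tfrac32,\qquad\sum_j\pi_j=1 .$$

Let $X=js$ with probability $\pi_j$, and take $\theta=\beta-1$. Then $W=X$ and $\|\delta\|\le sM/2$. Each $I_m$ has residual probability $1/(M+1)$, so $Q_\theta(\tau_m)=b_m$ and

$$J_M=\frac1{M+1}\sum_{m=1}^M\sum_{j=0}^M\pi_jf(b_m-js)\le\frac{3e_s}{(M+1)s}.$$

For $0\le j<M$, keeping only the term of $G_M$ with threshold $b_{j+1}$ gives

$$G_M((j+1)s)-G_M(js)\ge\frac{P(a-s<\varepsilon\le a)}{M+1}\ge\frac1{2(M+1)} .$$

Thus

$$C_M=\tfrac12E[\Delta\{G_M(W)-G_M(W')\}]\ge\frac{\|\delta\|^2}{2(M+1)s}.$$

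Since $p=1$,

$$\frac{\|T_M(\theta)-\beta\|}{\|\delta\|}=\Big|1-\frac{C_M}{J_M\|\delta\|^2}\Big|\ge\frac1{6e_s}-1 .$$

This exceeds $\kappa$ for large $s$, and the choice of $s$ does not depend on $M$. ∎

### A.4 Proof of Theorem 1

Let $\varepsilon'$ be an independent copy of $\varepsilon$, and put $\psi(u)=P(\varepsilon'-\varepsilon\le u)-1/2$. This function is odd and strictly increasing, and

$$G_\infty(w)=EF_\theta(w+\varepsilon)=\tfrac12+E\psi(w-W').$$

Hence $V_\infty$ is the quantity $V$ of Lemma 2, and $C_\infty=\frac12E\{\Delta\psi(\Delta)\}>0$.

The odd function $q(t)=E\psi(t+\Delta)$ has derivative $\int f_\theta(x+t)f_\theta(x)\,dx$, which is at most $J_\infty$ by (4). Therefore $V_+=E\{\psi(\Delta)q(\Delta)\}\le2J_\infty C_\infty$, and Lemma 2 gives

$$V_\infty\le\tfrac{15}8J_\infty C_\infty.\tag{A.6}$$

The first assertion follows from (A.4) with $D=J_\infty$. Convergence follows from (A.5).

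Now let $X$ be log-concave. It suffices to show that $C_\infty\ge J_\infty\|\delta\|^2/6$.

Log-concavity is preserved by linear images and convolution, so $\Delta$ has a symmetric log-concave density $k$. By Khinchine's theorem, $\Delta$ is distributed as $ZU$, where $U$ is uniform on $[-1,1]$ and $Z>0$ is independent of $U$. For both facts, see Dharmadhikari and Joag-Dev (1988). It follows that

$$EZ=2E|\Delta|,\qquad EZ^{-1}=2k(0),\qquad J_\infty=E\psi'(\Delta)=E\{\psi(Z)/Z\}.$$

For $u\ge0$, put

$$\Lambda(u)=\int_0^u\psi(v)\,dv=\frac12\int\{F(x+u)-F(x)\}^2dx .$$

The triangle inequality in $L^2$ gives $\Lambda(2u)\le4\Lambda(u)$. Hence $u\psi(u)\le\Lambda(2u)-\Lambda(u)\le3\Lambda(u)$.

We use Chebyshev's inequality, which states that increasing functions of one random variable are nonnegatively correlated. Applied on $[0,Z]$, it gives

$$2C_\infty=E\Big\{\frac1Z\int_0^Zu\psi(u)\,du\Big\}\ge\frac12E\Lambda(Z)\ge\frac16E\{Z\psi(Z)\}.$$

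Applied to $Z^2$ and $\psi(Z)$ under the law of $Z$ reweighted by $1/Z$, it gives

$$E\{Z\psi(Z)\}\ge\frac{EZ}{EZ^{-1}}\,J_\infty=\frac{E|\Delta|}{k(0)}\,J_\infty .$$

Finally, log-concavity implies $k(0)k(x+y)\le k(x)k(y)$ for $x,y\ge0$. Integrating over $y$ gives $k(0)P(\Delta>x)\le k(x)/2$. Multiplying by $4x$ and integrating over $x$ gives $k(0)E\Delta^2\le E|\Delta|$. Since $E\Delta^2=2\|\delta\|^2$, the required bound follows. ∎

### A.5 Proof of Theorem 2

The upper bound is (P1.2) with $\kappa=1$. For the lower bound, we compare $M$ levels with the continuum. Write $M_1=M+1$, $J=J_\infty$ and $C=C_\infty$, and let $\psi$ be as in A.4.

We have $G_M(w)=E\lfloor M_1F_\theta(w+\varepsilon)\rfloor/M_1$. Thus $\Gamma=G_\infty-G_M$ has the form $\Gamma(w)=Ee(w+\varepsilon)$ for a function $e$ with $0\le e\le1/M_1$. The total variation distance between the laws of $w+\varepsilon$ and $w'+\varepsilon$ is at most $\min(1,B|w-w'|/2)$. Hence

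$$|\Gamma(w)-\Gamma(w')|\le\min(1,B|w-w'|/2)/M_1 .$$

The constant $\kappa_f=\sup_{u>0}\min(1,Bu/2)/\psi(u)$ is finite, because $\psi$ is increasing and $\psi'(0)=\int f^2>0$. Writing covariances in terms of the pair $(W,W')$, we obtain

$$|C_M-C|\le\frac{\kappa_fC}{M_1},\qquad\operatorname{Var}\Gamma(W)\le\frac{B\kappa_fC}{2M_1^2}.$$

The function $u\mapsto f_\theta(Q_\theta(u))$, extended by zero at $0$ and $1$, has variation at most $B$ and integral $J$. Since $J_M$ is a Riemann sum for this integral, $|J_M-J|\le B/M_1$.

Put $\omega=\max(\kappa_f,B/J)/M_1$, and suppose that $\omega\le1/60$. The preceding bounds and (A.6) give

$$V_M\le\big(\sqrt{15/8}+\omega\big)^2JC<2(1-\omega)^2JC\le2J_MC_M .$$

By (A.4), the update then reduces the error.

It remains to bound $1/J$. Choose $s_f$ with $P(|\varepsilon|\le s_f)\ge1/2$. Since $P(|W-EW|\le2\|\delta\|)\ge3/4$, the residual lies in an interval of length $2s_f+4\|\delta\|$ with probability at least $3/8$. The Cauchy–Schwarz inequality gives $1/J\le15(s_f+2\|\delta\|)$. Thus, whenever $M_1\ge60\kappa_f$,

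$$r_M\ge\frac{M+1}{1800B}-\frac{s_f}2 .$$

This proves the lower bound. ∎

### A.6 Proof of Theorem 3

For $\theta\ne\beta$, Lemma 1 gives $V_M<2J_M^*C_M$. The first assertions follow from (A.4) and (A.5).

For sharpness, let $U$ be uniform on $[-1,1]$, and take $X=(U,\operatorname{sgn}U)^{\mathrm T}$, $\delta=(s,0)^{\mathrm T}$ and standard normal errors. The residual median is zero. As $s\to\infty$,

$$sJ_1^*\to\tfrac14,\qquad S_1\to\tfrac14\operatorname{Cov}(X,\operatorname{sgn}U),\qquad\Sigma^{-1}S_1\to(0,\tfrac14)^{\mathrm T}.$$

The ratio of the squared error after the lengthened update to the squared error before it therefore tends to

$$\frac{E(U-\kappa\operatorname{sgn}U)^2}{EU^2}=1+3\kappa(\kappa-1)>1 .$$

The example also shows that the constant 2 in Lemma 1 cannot be reduced. ∎

### A.7 Proof of Theorem 4

The indicators $I(y-x^{\mathrm T}\theta>b)$ form a VC class. This class and its products with the coordinates of $x-\mu$ are Donsker under (A1); see van der Vaart and Wellner (1996, Sects. 2.5 and 2.6). Let $\hat T$ be the sample update and $T$ the corresponding population map.

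*Step 1: uniform convergence.* Let $\hat F_{\theta,k}$ and $\hat F_\theta$ be the local and pooled empirical distribution functions of the residuals. Under every storage,

$$\tilde F_\theta=\sum_k\frac{n_k}N\frac{\lfloor L\hat F_{\theta,k}\rfloor}L,\qquad\text{so}\qquad\sup_x|\tilde F_\theta(x)-\hat F_\theta(x)|\le\frac1L.\tag{A.7}$$

Hence $\zeta_N=\sup_{\theta,x}|\tilde F_\theta(x)-F_\theta(x)|\le L^{-1}+O_p(N^{-1/2})$. By continuity of $F_\theta$, we also have $|F_\theta(\tilde Q_\theta(u))-u|\le\zeta_N$ for all $\theta$ and $u$.

Let $\phi_h$ be the Gaussian kernel with bandwidth $h=L^{-1/2}$. Integration by parts gives

$$\sup_{\theta,x}|\tilde f_\theta(x)-f_\theta(x)|\le\zeta_N\sqrt L+\sup_x|\phi_h*f(x)-f(x)|=o_p(1).\tag{A.8}$$

Joint continuity of $Q_\theta(u)$ implies that $\tilde Q_\theta(u)-Q_\theta(u)=o_p(1)$, uniformly on compact subsets of $\mathbb R^p\times(0,1)$. The densities $f_\theta$ are uniformly bounded and equicontinuous. Thus $\hat D$ converges to its population counterpart uniformly on compact sets.

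For the score, define

$$s(\theta,b)=-E\{(X-\mu)F(b-X^{\mathrm T}\delta)\},\qquad Z_N(\theta,b)=\frac1N\sum_i(X_i-\mu)I(R_i>b)-s(\theta,b).$$

With $b=\tilde Q_\theta(u)$ inside the integral,

$$\hat S(\theta)=\int\big[s(\theta,b)+Z_N(\theta,b)-(\bar X-\mu)\{1-\hat F_\theta(b)\}\big]\,\nu_M(du).\tag{A.9}$$

The function $s$ is bounded and Lipschitz in $b$, and $\sup|Z_N|=O_p(N^{-1/2})$. It follows that $\hat T\to T$ in probability, uniformly on compact sets.

*Step 2: localization.* In case (a), choose $r$ so that $\theta_0\in\mathcal B$ with arbitrarily high probability. In case (b), use the given $r$. Inequality (A.5) applies by Theorem 3 or by the definition of $r_M$, respectively.

On the event that $\theta_0\in\mathcal B$ and $\sup_{\mathcal B}\|\hat T-T\|\le\gamma$, the iterates stay in $\mathcal B$. After $\lceil r/\gamma\rceil$ steps they remain within $\eta$ of $\beta$. Hence, for any sequence $j'_N\to\infty$, there is a deterministic sequence $\eta_N\to0$ such that

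$$P\Big(\sup_{j\ge j_N'}\|\theta_j-\beta\|\le\eta_N\Big)\to1 .$$

*Step 3: local expansion.* All remainders below are uniform over $\|\delta\|\le\eta_N$. By uniform continuity of $f$,

$$s(\theta,b)=E\Big\{(X-\mu)X^{\mathrm T}\int_0^1f(b-vX^{\mathrm T}\delta)\,dv\Big\}\delta=\{f(b)\Sigma+o(1)\}\delta,$$

uniformly in $b$.

If $|F_\theta(b)-u|\le\zeta_N$, the indicators $I(R>b)$ and $I\{\varepsilon>F^{-1}(u)\}$ differ with probability at most $\zeta_N+2(\sup f)E|X^{\mathrm T}\delta|$. By (A1), their products with $X-\mu$ are then close in $L^2$. Asymptotic equicontinuity gives

$$Z_N(\theta,\tilde Q_\theta(u))=Z_N(\beta,F^{-1}(u))+o_p(N^{-1/2}),$$

uniformly in $u$. Likewise, $\hat F_\theta(\tilde Q_\theta(u))=u+o_p(1)$. Substitution in (A.9) yields

$$\hat S(\theta)=J_M(\beta)\Sigma(\delta+U_N)+o_p(1)\|\delta\|+o_p(N^{-1/2}),$$

where

$$U_N=\frac{\Sigma^{-1}}{NJ_M(\beta)}\sum_{i=1}^N(X_i-\mu)\int\big[u-I\{\varepsilon_i\le F^{-1}(u)\}\big]\,\nu_M(du).$$

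By the central limit theorem, $\sqrt NU_N$ converges in distribution to (1).

Put $d_j=\|\theta_j-\beta-U_N\|$. Since $\hat D(\theta)=J_M(\beta)/\varrho+o_p(1)$, with probability tending to one we have

$$d_{j+1}\le\{1-\varrho+o_p(1)\}\,d_j+o_p(N^{-1/2})\qquad\text{for all }j\ge j_N',$$

with remainders that do not depend on $j$.

Choose $\lambda\in(1-\varrho,1)$ and $c'\in(0,c)$ with $\lambda^{c'}<e^{-1/2}$, and take $j'_N=\lfloor(c-c')\log N\rfloor$. Iterating the last inequality gives

$$d_{j_N}\le\lambda^{c'\log N}O_p(1)+o_p(N^{-1/2})=o_p(N^{-1/2}).$$

The theorem follows. ∎

### A.8 Proof of Theorem 5

Define all population quantities with $X$ uniform on $X_1,\dots,X_N$, so that $\Sigma=\hat\Sigma$. Let $z_i\in\mathbb R^{p+1}$ consist of $1$ followed by $\hat\Sigma^{-1/2}(X_i-\bar X)$. Then $\sum_iz_iz_i^{\mathrm T}$ is $N$ times the identity. With $|\cdot|$ the Euclidean norm, put

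$$\xi=\sup_{\theta,b}\Big|\frac1N\sum_iz_i\{I(R_i>b)-P(R_i>b)\}\Big| .$$

We bound $E\xi$ by symmetrization and the maximal inequality for Rademacher sums (Boucheron et al. 2013). The indicators have VC dimension at most $p+1$, so they form at most $(N+1)^{p+1}$ patterns on the sample. A $1/2$-net of the unit sphere has at most $5^{p+1}$ points. For each unit vector $v$ and each pattern, the vector with entries $v^{\mathrm T}z_iI(R_i>b)$ has length at most $\sqrt N$. Symmetrization and the net each cost a factor 2, which gives the stated bound on $E\xi$.

The first coordinate of $z_i$ shows that $\sup|\hat F_\theta-F_\theta|\le\xi$. By (A.7), the inequality in (A.8) and the Lipschitz condition, $\sup|\tilde f_\theta-f_\theta|\le\zeta$.

Now define $G_M$, $S_M$ and $J_M^*$ using the realized thresholds $\tilde Q_\theta(u)$ in place of $Q_\theta(u)$. Lemma 1 and (A.4) hold for any thresholds, so

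$$\|\delta-\hat\Sigma^{-1}S_M/J_M^*\|\le\|\delta\|,\qquad|\hat D-J_M^*|\le\zeta,\qquad\|\hat\Sigma^{-1}(\hat S-S_M)\|\le\xi .$$

With $\alpha=J_M^*/\hat D$,

$$\beta-\theta^+=(1-\alpha)\delta+\alpha\big(\delta-\hat\Sigma^{-1}S_M/J_M^*\big)-\hat\Sigma^{-1}(\hat S-S_M)/\hat D .$$

Since $|1-\alpha|+\alpha\le1+2\zeta/\hat D$, the triangle inequality completes the proof. ∎
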